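\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\FAIL}{\texttt{FAIL}}

\title{Perfect $L_p$ Sampling by Memoryless Duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jayaram and Woodruff on perfect $L_p$ sampling, for all $p\in(0,2]$. A perfect $L_p$ sampler makes one pass over insertions and deletions to a vector $f\in\Z^n$. It fails with probability at most $\delta$, and otherwise returns $i$ with probability $|f_i|^p/\|f\|_p^p\pm n^{-c}$. Previous constructions create, or simulate, polynomially many copies of every coordinate, so that failure is nearly independent of the index sampled. We use a geometrically distributed number of scaled copies, with mean one. Deleting the first of them leaves the distribution of the rest unchanged, and the correct sampling probabilities follow at once.

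The proof also gives a stronger statement. Without a random oracle, the sampler uses $O(\log^2 n\log\delta^{-1})$ bits for $p<2$, which removes a $(\log\log n)^2$ factor, and $O(\log^3 n\log\delta^{-1})$ bits for $p=2$. Its update and query times are polylogarithmic.
\end{abstract}

\section{Introduction}

In the turnstile model of streaming, a vector $f$ of dimension $n$ is presented as a sequence of positive and negative changes to its coordinates, and the algorithm has far too little memory to store it. A basic task in this model is to draw a coordinate with probability proportional to $|f_i|^p$. Monemizadeh and Woodruff \cite{MW10} introduced this task as $L_p$ sampling. It has since served as a subroutine for estimating norms and for finding heavy hitters and duplicates \cite{MW10,AKO11,JST11}.

\begin{definition}
Let $c\ge1$ be an arbitrarily large constant. An \emph{$L_p$ sampler} with relative error $\nu$ and failure probability $\delta$ is an algorithm which, for every $f\neq0$, outputs \FAIL{} with probability at most $\delta$ and otherwise outputs an index, such that for every $i$
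\[
\Pr[\text{output } i\mid\neg\FAIL]=(1\pm\nu)\frac{|f_i|^p}{\|f\|_p^p}\pm n^{-c}.
\]
It is \emph{perfect} if $\nu=0$.
\end{definition}

The samplers of \cite{MW10}, of Andoni, Krauthgamer and Onak \cite{AKO11}, and of Jowhari, Sa\u{g}lam and Tardos \cite{JST11} need space polynomial in $1/\nu$. Jayaram and Woodruff \cite{JW18} removed this dependence, obtaining the first perfect samplers in polylogarithmic space for $p\in(0,2]$. Their update time is polynomial in $n$. It was made polylogarithmic by Swartworth, Woodruff and Zhou \cite{SWZ25} for $p<2$, and polylogarithmic in expectation by Woodruff and Zhou \cite{WZ26} for $p=2$. Both of these works build on the construction of \cite{JW18}. On the other side, $\Omega(\log^2n\log\delta^{-1})$ bits are necessary when $\delta\ge1/\poly(n)$ \cite{KNP17}. For an $\Omega(\log^3n)$ bound at $p=2$, see \cite{SW26} and the discussion in \cite{WZ26}.

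\begin{figure}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Space (bits) & $p$ range & Update time & Citation\\ \hline
$O(\log^2n\,(\log\log n)^2\log\delta^{-1})$ & $(0,2)$ & $\poly(n)$ & \cite{JW18}\\ \hline
$O(\log^3n\log\delta^{-1})$ & $2$ & $\poly(n)$ & \cite{JW18}\\ \hline
$\tilde O(\log^2n\log\delta^{-1})$ & $(0,2)$ & $\polylog(n)$ & \cite{SWZ25}\\ \hline
$\tilde O(\log^3n\log\delta^{-1})$ & $2$ & expected $\polylog(n)$ & \cite{WZ26}\\ \hline
$O(\log^2n\log\delta^{-1})$ & $(0,2)$ & $\polylog(n)$ & Theorem \ref{thm:main}\\ \hline
$O(\log^3n\log\delta^{-1})$ & $2$ & $\polylog(n)$ & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\caption{Perfect $L_p$ samplers for turnstile streams, without a random oracle. Here $\tilde O$ hides lower-order factors, as in the cited papers.}
\label{fig:results}
\end{figure}

\subsection{Our Contributions}

We give a new proof of the main theorem of \cite{JW18} (Theorems 2 and 3 there), with one algorithm for all $p\in(0,2]$. Our Theorem \ref{thm:main} implies each space and time bound in those statements, including the $O(\log^3n)$ bound for $p<2$ and $\delta=1/\poly(n)$. For $p<2$ it matches the lower bound of \cite{KNP17}, which \cite{JW18} do for general $\delta$ only with a random oracle. Figure \ref{fig:results} compares the bounds. We do not revisit the separate results of \cite{JW18} on frequency estimation and on derandomizing general linear sketches.

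Beyond elementary probability, the proof uses two standard tools, both also used in \cite{JW18}. One is Nisan's generator. The other is a heavy hitters algorithm, which serves only to speed up queries.

\subsection{Our Techniques}

\paragraph{Prior Algorithms.}
Precision sampling \cite{AKO11,JST11} multiplies $f_i$ by $u^{-1/p}$, with $u$ uniform on $(0,1)$. The result exceeds a threshold $T\ge|f_i|$ in magnitude with probability exactly $|f_i|^p/T^p$. However, a small sketch finds a coordinate only when it is large compared to the $L_2$ norm of the \emph{other} coordinates. The effective threshold therefore depends on $i$, and this biases the sample.

Jayaram and Woodruff scale by inverse exponentials and dilute the dependence by making $\poly(n)$ copies of each coordinate. They bound what remains using the order statistics of exponentials, McDiarmid's inequality, and an anti-concentration argument. They then derandomize by extending the generator of Gopalan, Kane and Meka \cite{GKM15} to functions of many halfspaces. The faster samplers \cite{SWZ25,WZ26} simulate the total effect of the copies by numerically inverting a characteristic function.

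\paragraph{Our Algorithm.}
We keep the idea of duplication from \cite{JW18}, but make the number of copies random. For each $i$ we toss a fair coin until it shows tails, and create one scaled copy of $f_i$ per head. Only the first copy may be sampled. Given that it exists, the later copies are distributed just as the whole list was. Every candidate thus competes against a background with \emph{exactly} the same distribution. We also include one unscaled copy of $f_i$, which keeps the threshold above $|f_i|$. This deletion property is an elementary relative of the Mecke equation for Poisson processes \cite[Chapter 4]{LP17}, which suggested it.

\paragraph{The Statistical Test.}
Like \cite{SWZ25}, we sketch the scaled vector with a dense Gaussian matrix. We compare the signs of the sketch with the signs of the candidate's column, as in random hyperplane rounding \cite{GW95,Cha02}, and take a $4/5$ vote, as in the count-max structure of \cite{JW18}. We show that this amounts to comparing the candidate with $\tau$ times the norm of the rest, where $\tau\in[1,2]$ has a distribution that does not depend on the input. The noise in the test therefore causes no bias.

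\paragraph{Derandomization.}
As observed in \cite{JW18}, a vote over rows can be evaluated one row at a time in $O(\log n)$ bits, so Nisan's generator can supply the matrix. The obstacle there was the scaling variables, which all rows share. For our test, once we average over the matrix, the scaling matters only through two numbers: the candidate and the norm of the rest. These too can be computed in $O(\log n)$ bits, so a second use of Nisan's generator suffices.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $a=b\pm\epsilon$ means $|a-b|\le\epsilon$. The vector $v_{-a}$ is obtained from $v$ by zeroing coordinate $a$. The stream consists of $\poly(n)$ updates $f_i\leftarrow f_i+\Delta$ with integers $|\Delta|\le\poly(n)$. It starts at the zero vector and ends at some $f\ne0$. The parameters $p$ and $c$ are constants, $n$ is sufficiently large, and throughout
\[
\eta=n^{-c-3}.
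\]

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
If $X\sim\mathrm{Bin}(d,\rho)$, then each of the events $X\ge(\rho+\frac1{20})d$ and $X\le(\rho-\frac1{20})d$ has probability at most $e^{-d/200}$.
\end{fact}

A \emph{read-once program} has a fixed initial state and reads blocks of random bits in order. Each new state is an arbitrary function of the step number, the previous state and the current block.

\begin{fact}[Nisan \cite{Nis92}]\label{fact:nisan}
Consider read-once programs with $\poly(n)$ states that read $\poly(n)$ blocks of $O(\log n)$ bits. There is a generator with an $O(\log^2n)$-bit seed such that, for every such program, using its output in place of uniform blocks changes the distribution of the final state by at most $\eta$ in total variation. Any block can be computed from the seed in $\polylog(n)$ time and $O(\log^2 n)$ bits.
\end{fact}

\begin{fact}[Heavy hitters \cite{LNNT16}]\label{fact:hh}
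For a turnstile stream defining a nonzero $v\in\Z^N$ with $N\le\poly(n)$, there is an algorithm that returns $O(1)$ indices which, with probability at least $1-\eta$, include every $a$ with $|v_a|\ge\|v\|_2/2$. It uses $O(\log^2n)$ bits, including its randomness, and has $\polylog(n)$ update and query time.
\end{fact}

\subsection{The Sign Test}

Let $d=\Theta(\log n)$ be a multiple of $5$ with $3e^{-d/200}\le\eta$. Let $G\in\R^{d\times N}$ have independent standard Gaussian entries, and let $A=Gv$ be the sketch of $v\in\R^N$. An index $a$ \emph{passes} if at least $4d/5$ of the products $G_{r,a}A_r$, $r\in[d]$, are positive, or at least $4d/5$ of them are negative.

\begin{lemma}\label{lem:test}
There is a random variable $\tau\in[1,2]$, whose distribution depends only on $d$, such that for every fixed $v$ and $a$,
\[
\Pr_G[a\text{ passes}]=\Pr_\tau\big[\,|v_a|>\tau\|v_{-a}\|_2\,\big]\pm\eta .
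\]
\end{lemma}

\begin{proof}
Negating $v$ does not affect the test, so assume $v_a\ge0$. A sum of independent Gaussians is Gaussian, so we may write $A_r=G_{r,a}v_a-h_r\|v_{-a}\|_2$, where the $h_r$ are standard Gaussians independent of each other and of column $a$. Hence $G_{r,a}A_r$ has the sign of
\[
v_a-C_r\|v_{-a}\|_2,\qquad\text{where } C_r=h_r/G_{r,a}.
\]
The $C_r$ are independent Cauchy variables: $\Pr[C_r\le x]=\frac12+\frac1\pi\arctan x$. This probability is $1/2$ at $x=0$, is $3/4$ at $x=1$, and exceeds $17/20$ at $x=2$.

Let $\tau^*$ be the $(4d/5)$-th smallest $C_r$. At least $4d/5$ products are positive exactly when $v_a>\tau^*\|v_{-a}\|_2$. A product can be negative only if $C_r>0$. By Fact \ref{fact:hoeffding}, each of the following three events has probability at most $e^{-d/200}$: at least $4d/5$ of the $C_r$ are positive; $\tau^*<1$; and $\tau^*>2$. The lemma follows by taking $\tau$ to be the point of $[1,2]$ nearest to $\tau^*$.
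\end{proof}

\section{Geometric Duplication}\label{sec:geo}

In this section we define the scaled vector and compute the probability that a candidate clears the threshold of Lemma \ref{lem:test}. A \emph{weight} is a nonnegative random variable $w$ with
\begin{equation}\label{eq:weight}
y^{-p}-\eta\;\le\;\Pr[w>y]\;\le\;y^{-p}\qquad\text{for all }y\ge1 .
\end{equation}
The upper bound then holds for all $y>0$. The basic example is $w=u^{-1/p}$ with $u$ uniform on $(0,1)$. The slack $\eta$ will allow us to round it.

Let $w_{i,k}$, for $i\in[n]$ and $k\ge1$, be copies of a weight $w$. Let $K_i$ be the number of heads before the first tail in a sequence of fair coin tosses, so that $\E[K_i]=1$. These variables and $\tau$ are all independent. Define a vector $z$, indexed by pairs $(i,k)$, by
\begin{equation}\label{eq:z}
z_{i,0}=f_i,\qquad z_{i,k}=w_{i,k}f_i\quad(1\le k\le K_i),\qquad z_{i,k}=0\quad(k>K_i).
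\end{equation}
We say that $i$ \emph{wins} if $|z_{i,1}|>\tau\|z_{-(i,1)}\|_2$. The next lemma is the reason the sampler is perfect.

\begin{lemma}\label{lem:main}
Let $q=\frac12\,\E\big[\|f\|_p^p/(\tau\|z\|_2)^p\big]$. For every $i\in[n]$,
\[
\Pr[i\text{ wins}]=q\,\frac{|f_i|^p}{\|f\|_p^p}\pm\eta .
\]
\end{lemma}

\begin{proof}
The index $i$ cannot win if $f_i=0$ or $K_i=0$. So let $f_i\ne0$, and condition on the event $K_i\ge1$, which has probability $1/2$. The coin tosses after the first are fresh. Thus the list $(w_{i,2},\dots,w_{i,K_i})$ is independent of $w_{i,1}$, and has the distribution that $(w_{i,1},\dots,w_{i,K_i})$ had before conditioning. The lists of the other coordinates are unaffected. It follows that $\|z_{-(i,1)}\|_2$ is now independent of $(w_{i,1},\tau)$ and has the \emph{unconditional} distribution of $\|z\|_2$. Hence, for a weight $w$ independent of $z$ and $\tau$,
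\[
\Pr[i\text{ wins}]=\frac12\Pr\Big[w>\frac{\tau\|z\|_2}{|f_i|}\Big]
=\frac12\,\E\Big[\frac{|f_i|^p}{(\tau\|z\|_2)^p}\Big]\pm\eta .
\]
The last step is \eqref{eq:weight}, which applies because $\tau\|z\|_2\ge|z_{i,0}|=|f_i|$.
\end{proof}

It remains to see that $q$ is not too small. This is the only place where $p=2$ behaves differently.

\begin{lemma}\label{lem:q}
We have $q=\Omega(1)$ for $p<2$, and $q=\Omega(1/\log n)$ for $p=2$.
\end{lemma}

\begin{proof}
Rescaling $f$ does not change $q$, so assume $\|f\|_p=1$. Then $\|f\|_2\le1$. Since $\E[K_i]=1$, the expected number of pairs $(i,k)$ with $k\ge1$ and $|z_{i,k}|>y$ is at most $\sum_i\min\{1,|f_i|^py^{-p}\}\le\min\{n,y^{-p}\}$. For $T\ge1$, the sum $S=\sum_i\sum_{k\ge1}\min\{z_{i,k}^2,T^2\}$ therefore satisfies
\[
\E[S]\le\int_0^T2y\min\{n,y^{-p}\}\,dy\le
\begin{cases}
2T^{2-p}/(2-p)&\text{if }p<2,\\
1+\ln(nT^2)&\text{if }p=2.
\end{cases}
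\]
Choose $T^p=4/(2-p)$ in the first case and $T^2=4\ln n$ in the second. Then $\E[S]\le T^2/2$, so $S<T^2$ with probability at least $1/2$ by Markov's inequality. In that event no term of $S$ was truncated, and $\|z\|_2^2\le1+S\le4T^2$. As $\tau\le2$, we get $q\ge\frac14(4T)^{-p}$.
\end{proof}

\section{The Sampling Algorithm}

One instance of the sampler appears in Figure \ref{fig:sampler}. It keeps only the coordinates $(i,k)$ with $k\le L=\lceil\log_2(n/\eta)\rceil$, so its vector $z$ has dimension $N=n(L+1)$. The variable $\tau$ occurs only in the analysis.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{\texttt{Geometric $L_p$ Sampler}
\begin{enumerate}
\item Draw two independent seeds, one defining the matrix $G$ (Lemma \ref{lem:prgG}) and one defining the variables $K_i$ and $w_{i,k}$ (Lemma \ref{lem:prgz}).
\item Convert each update to $f_i$ into updates to $z_{i,0},\dots,z_{i,L}$ using \eqref{eq:z}. Maintain $A=Gz$, and run the algorithm of Fact \ref{fact:hh} on $z$ with independent randomness.
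\item At the end of the stream, let $H$ be the list of heavy hitters. Output the smallest $i$ such that $(i,1)$ lies in $H$ and passes the sign test. If there is none, output \FAIL.
\end{enumerate}}}
\caption{One instance of the sampler.}\label{fig:sampler}
\end{figure}

In Section \ref{sec:complexity} we check that Lemmas \ref{lem:test} and \ref{lem:main} remain true for these seeds, with error $O(\eta)$, and that an instance uses $O(\log^2n)$ bits and polylogarithmic time. Given this, the main theorem follows.

\begin{theorem}\label{thm:main}
Fix constants $p\in(0,2]$ and $c\ge1$. For every $\delta\in(0,1/2]$ there is a one-pass turnstile algorithm that outputs \FAIL{} with probability at most $\delta$ and satisfies, for all $i\in[n]$,
\[
\Pr[\text{output } i\mid\neg\FAIL]=\frac{|f_i|^p}{\|f\|_p^p}\pm n^{-c}.
\]
Including its randomness, it uses $O(\log^2n\log\delta^{-1})$ bits for $p<2$ and $O(\log^3n\log\delta^{-1})$ bits for $p=2$. Its update and query times are $\polylog(n)$.
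\end{theorem}

\begin{proof}
Consider one instance, and fix its vector $z$. Call $(i,1)$ \emph{dominant} if $|z_{i,1}|>\|z_{-(i,1)}\|_2$. At most one pair is dominant, and by Fact \ref{fact:hh} it lies in $H$ with probability at least $1-\eta$. Since $\tau\ge1$, Lemmas \ref{lem:test} and \ref{lem:prgG} show that each non-dominant pair $(i,1)$ passes with probability $O(\eta)$. So, outside an event of probability $O(n\eta)$, the instance outputs $i$ if and only if $(i,1)$ passes. By the same two lemmas,
\[
\Pr[\text{output }i\mid z]=\Pr[i\text{ wins}\mid z]\pm O(n\eta).
\]
Now average over $z$. By Lemmas \ref{lem:main} and \ref{lem:prgz}, the instance outputs $i$ with probability
\[
P_i=q\,\frac{|f_i|^p}{\|f\|_p^p}\pm O(n\eta).
\]
It therefore succeeds with probability $P=\sum_iP_i=q\pm O(n^2\eta)$, which is at least $q/2$ by Lemma \ref{lem:q}.

Run $O(\log\delta^{-1})$ independent instances if $p<2$, or $O(\log n\log\delta^{-1})$ if $p=2$, and return the answer of the first that succeeds. By Lemma \ref{lem:q}, all of them fail with probability at most $\delta$. Conditioned on some success, the answer is $i$ with probability
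\[
\frac{P_i}{P}=\frac{|f_i|^p}{\|f\|_p^p}\pm O\Big(\frac{n^2\eta}{q}\Big)=\frac{|f_i|^p}{\|f\|_p^p}\pm\frac{n^{-c}}{2}.
\]
Each instance uses $O(\log^2n)$ bits, which gives the space bounds. If $\delta\ge n^{-c}/2$ there are $O(\log^2n)$ instances, which gives the time bounds. For smaller $\delta$, run the algorithm with failure probability $n^{-c}/2$ and output the index $1$ in place of \FAIL. This adds at most $n^{-c}/2$ to the error.
\end{proof}

\begin{remark}
The proof is unchanged if $H$ is replaced by all of $[n]\times\{1\}$, scanned one pair at a time. Fact \ref{fact:hh} is thus needed only to reduce the query time from $n\,\polylog(n)$.
\end{remark}

\section{Time and Space Complexity}\label{sec:complexity}

\subsection{Derandomizing the Algorithm}

We round each source of randomness and then apply Fact \ref{fact:nisan}. As in Indyk's use of this generator \cite{Ind06}, a linear sketch depends only on the final vector. The read-once programs below, which exist only in the analysis, may therefore have that vector built in.

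\begin{lemma}\label{lem:prgG}
An $O(\log^2n)$-bit seed defines a $d\times N$ matrix of $O(\log n)$-bit entries for which Lemma \ref{lem:test} holds, with the same $\tau$ and error $O(\eta)$, for every fixed integer vector $v$ with entries of magnitude at most $\poly(n)$.
\end{lemma}

\begin{proof}
Assume $v\ne0$, since otherwise no index passes. Let $\epsilon=\Theta(\eta/(dN))$ be a power of two. Generate each entry of $G$ by the Box--Muller formula $g=\sqrt{-2\ln u}\,\cos(2\pi u')$, with $u,u'$ independent and uniform on $(0,1)$. With probability $1-\epsilon$ we have $u\in[\epsilon/2,1-\epsilon/2)$, where both partial derivatives of $g$ are $O(1/\epsilon)$. In that case the leading $O(\log n)$ bits of $u$ and $u'$ suffice to compute a multiple $\hat g$ of $\epsilon$ with $|\hat g-g|\le\epsilon$. Otherwise set $\hat g=0$.

Except with probability $dN\epsilon$, replacing every $g$ by $\hat g$ moves each entry by at most $\epsilon$, and so moves each $A_r$ by at most $\epsilon\sqrt N\|v\|_2$. The sign of $G_{r,a}A_r$ can then change only if $|G_{r,a}|\le\epsilon$ or $|A_r|/\|v\|_2\le\epsilon\sqrt N$. Both $G_{r,a}$ and $A_r/\|v\|_2$ are standard Gaussians, whose density is below $1/2$. Rounding therefore changes the outcome of the test with probability at most $dN\epsilon+d(\epsilon+\epsilon\sqrt N)=O(\eta)$.

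For fixed $v$ and $a$, a read-once program can perform the rounded test by reading the matrix row by row, one block per entry. It stores the partial sum of the current row, the sign of that row's entry in column $a$, and the numbers of positive and negative products so far. This takes $\poly(n)$ states, so Fact \ref{fact:nisan} adds an error of at most $\eta$.
\end{proof}

\begin{lemma}\label{lem:prgz}
Let $Q$ be the power of two in $[5/\eta,10/\eta)$. There is a weight $w$ such that $Qw$ is always an integer of size at most $\poly(n)$. For this weight, one can truncate $z$ to $k\le L$ and generate the $K_i$ and $w_{i,k}$ from an $O(\log^2n)$-bit seed, while changing each $\Pr[i\text{ wins}]$ by at most $2\eta$.
\end{lemma}

\begin{proof}
Draw $u$ uniformly from $\{1/Q,2/Q,\dots,1\}$, and compute from it a multiple $w$ of $1/Q$ in the interval $[u^{-1/p}-2/Q,\,u^{-1/p}]$. Then $0\le Qw\le Q^{1+1/p}$. Since $x-1/Q\le\Pr[u<x]\le x$ for $x\in[0,1]$, for all $y\ge1$ we have
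\[
y^{-p}\;\ge\;\Pr[w>y]\;\ge\;(y+2/Q)^{-p}-1/Q\;\ge\;y^{-p}-5/Q,
\]
where the last step uses that $y^{-p}$ is $2$-Lipschitz on $[1,\infty)$. This proves \eqref{eq:weight}.

Truncation changes $z$ with probability at most $n2^{-L}\le\eta$. The truncated vector is determined by one block for each $(j,k)\in[n]\times[L]$, which holds the $k$-th coin toss for $K_j$ and the variable $u$ for $w_{j,k}$. Fix $f$ and $i$. A read-once program can scan these blocks in lexicographic order and compute the two integers $Qz_{i,1}$ and $Q^2\|z_{-(i,1)}\|_2^2$. Besides their running values, it needs only one bit recording whether the current coordinate $j$ has seen a tail. It therefore has $\poly(n)$ states. The probability over $\tau$ that $i$ wins is a $[0,1]$-valued function of the final state, so by Fact \ref{fact:nisan} its expectation changes by at most $\eta$.
\end{proof}

\subsection{Update and Query Time}

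Neither the sign test nor the set of heavy coordinates is affected by scaling, so an instance works with the integer vector $Qz$, to which Lemma \ref{lem:prgG} and Fact \ref{fact:hh} apply. It stores two seeds, $d$ counters of $O(\log n)$ bits, and the heavy hitters sketch. This is $O(\log^2n)$ bits in total.

A coin, weight or matrix entry is recomputed whenever it is needed. This takes one block of the generator and a constant number of evaluations of elementary functions to $O(\log n)$ bits, hence $\polylog(n)$ time and $O(\log^2n)$ bits of working space. An update to $f$ changes at most $L+1$ coordinates of $z$, each of which costs $d$ counter updates and one heavy hitters update. A query obtains $H$ and inspects $d$ signs for each of its $O(1)$ members. Both operations take $\polylog(n)$ time, as used in Theorem \ref{thm:main}.

\section{Conclusion}

Perfect $L_p$ sampling needs each candidate to compete against the same background distribution. Polynomial duplication achieves this approximately, while a geometric number of copies achieves it exactly. Combined with a test that sees the background only through its norm, this gives optimal space for $p<2$ and polylogarithmic time for all $p\in(0,2]$. We have not tried to minimize the exponent in the running time. It would be interesting to know whether, for $p<2$ and constant $\delta$, the same space allows $O(\log n)$ word operations per update.

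\end{document}
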